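# Recovering a Subnetwork-to-Subnetwork Association on Any Two Bounded-Degree Graphs: An Algorithm and a Nearly Matching Low-Degree Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-graph guided regression looks for a subnetwork of genetic variants that acts on a subnetwork of traits. We study how weak this association can be and still be found efficiently. The model has one block of constant effect with connected row and column sets, Gaussian noise, and a Gaussian design with known, well-conditioned covariance. For every pair of connected bounded-degree graphs we give an explicit threshold in terms of effective resistances. A polylogarithmic factor above it, a polynomial-time algorithm recovers both subnetworks exactly, provided the sample size exceeds the number of causal variants by a polylogarithmic factor. Any fixed power of the dimension below it, either exact recovery is impossible, or low-degree polynomial estimators do essentially no better than zero. As consequences, connectivity gives no polynomial gain on expanders or square grids, while it closes the statistical–computational gap whenever the resistance diameter of connected sets grows at least like the cube root of their size.

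## 1 Introduction

An eQTL study measures many genetic variants and many expression traits on few subjects. Individual effects are weak, so it is natural to pool them along known networks. Kim and Xing [2] did this with a graph on the traits. Chen et al. [1] added a graph on the variants, with the aim of finding *subnetwork-to-subnetwork* associations. Their theory keeps both dimensions fixed. It therefore leaves open what the two graphs are worth in high dimensions, and which graphs are worth having.

Without graphs, the problem is submatrix localization. Up to logarithms, a $k\times k$ block of height $\mu$ in an $N\times N$ noise matrix is found by exhaustive search when $\mu^2\ge 1/k$. Known efficient methods need $\mu^2\ge\min(1,N/k^2)$ [3, 4]. Schramm and Wein [5] showed that low-degree polynomials meet the same barrier. Sharp versions are now known for priors with independent coordinates [6, 7, 8], and [9] relates such bounds to the Franz–Parisi potential.

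Work on structured supports has treated particular structures, such as consecutive submatrices [10] and path- or tree-sparse principal components [11]. Connected anomalies on one graph have been studied as a testing problem [12, 13]. We know of no earlier result that locates the computational recovery threshold for a general pair of graphs. Such a result must handle exponentially many candidate subnetworks, and it must construct a hard prior from the graphs themselves.

In this paper we do both, for a single block of constant effect and any two connected graphs of maximum degree $N^{o(1)}$. The algorithm and the low-degree barrier match up to a factor $N^{o(1)}$. Each graph enters through one function $\kappa(d)$, which measures how much of an unknown subnetwork can be captured with $d$ coefficients. Recovery proceeds from $d$ to $2d$, alternating between the graphs, and the threshold is set by the worst scale.

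Section 2 introduces the model and the threshold, and Section 3 gives the algorithm. The theorems are stated in Section 4 and applied to families of graphs in Section 5. Section 6 concludes. All proofs are in the appendix.

## 2 Model

Let $G_1$ be a connected graph on $J$ variants and $G_2$ a connected graph on $K$ traits. Both are fixed and known. Put $N=J+K$, and assume $N\ge16$. We observe $X\in\mathbb R^{n\times J}$ and

$$Y=XB+E,\qquad B=\mu\,1_S1_T^\top . \tag{1}$$

Here $\mu>0$, and $S,T$ are unknown connected vertex sets of $G_1,G_2$, with known sizes $k_1<J$ and $k_2<K$. Write $k_{\min}$ and $k_{\max}$ for the smaller and larger size.

The rows of $X$ are independent $\mathcal N(0,\Sigma)$ vectors with $\Sigma$ known. The entries of $E$ are independent standard Gaussians, independent of $X$. A single parameter $\Delta\ge2$ bounds the degrees of both graphs and satisfies $\Delta^{-1}I\preceq\Sigma\preceq\Delta I$.

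For a connected vertex set $U$, let $r(U)$ be one plus the largest effective resistance between two vertices of the subgraph *induced* by $U$. All edges have unit resistance.

**Definition.** The *profile* of a graph $G$ at size $k$ is

$$\kappa(d)=\min\Big\{k,\ \min_{U=U_1\cup\dots\cup U_{d'}}\Big[\frac{k^2}{|U|}+d\,\max_c r(U_c)\Big]\Big\},\qquad d=1,2,\dots \tag{2}$$

The inner minimum is over connected sets $U$ with $|U|\ge k$ and partitions of $U$ into $d'\le d$ connected parts.

Thus a subnetwork is well hidden if it lies in a large region made of a few pieces of low resistance. Note that $\min(k,d)\le\kappa(d)\le k$.

Let $\kappa_i$ be the profile of $G_i$ at size $k_i$, and set

$$\tilde\kappa_1(d)=\kappa_1(d)+k_1\min\{1,\sqrt{d/n}\},\qquad 
\Theta=\min_{1\le d\le k_{\max}}\frac{\tilde\kappa_1(d)\,\kappa_2(d)}{d}. \tag{3}$$

The threshold is $n\mu^2\approx1/\Theta$. The extra term in $\tilde\kappa_1$ accounts for co-expression of the traits in $T$, which is visible without the genotypes. Taking $d=k_{\max}$ shows that $\Theta\le2k_{\min}$.

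Throughout, $\|\cdot\|$ is the Euclidean or Frobenius norm. The map $\mathrm{top}_d$ keeps the $d$ entries of largest absolute value, and $\|x\|_{(d)}=\|\mathrm{top}_d(x)\|$. The unsigned vertex–edge incidence matrix is $\Xi$, so that $\|\Xi\|_{\rm op}^2\le2\Delta$.

## 3 Algorithm

### 3.1 A dictionary for each graph

Put $\ell=\log_2N$ and $\gamma=\log(N+1)$. A *run at scale $\rho$* starts with the whole graph as one cluster. While some cluster $U$ has two vertices $x,y$ at induced resistance greater than $\rho$, it performs the following step.

1. Compute the voltage $\phi$ on $U$ with $\phi(x)=1$ and $\phi(y)=0$. Exchange $x$ and $y$ if necessary so that $|\{\phi>1/2\}|\le|U|/2$. Put $\psi=(2\phi-1)_+$.
2. Draw $\theta\in(0,1)$ with density proportional to $e^{\gamma\theta}$. Call the vertices with $\psi>\theta$ *captured*.
3. For each edge $e=vv'$ inside $U$ with at least one captured endpoint, put $w(e)=|\psi(v)-\psi(v')|$. Put $w=0$ on all other edges. Record the *cut atom* $\sqrt{\rho/(16\Delta\ell)}\;\Xi w$.
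4. Replace $U$ by the connected components of its captured part and of its uncaptured part.

There are fewer than $N$ steps. At the end, record the *cluster atom* $1_U/\sqrt{|U|}$ of every cluster.

Make $3\lceil\ell\rceil$ independent runs at each scale $\rho=1,2,4,\dots\le N$. Each run gives one family of cut atoms and one of cluster atoms. The standard basis is one more family. Stack all atoms as rows and divide by the square root of the number of families. The resulting nonnegative matrix is the dictionary $\Phi$.

Cutting along voltage levels is due to Alev et al. [14]. Exponential cutting levels are familiar from Bartal [15].

### 3.2 Alternating truncation

Let $\Phi_1,\Phi_2$ be the two dictionaries, and put $H=X\Sigma^{-1}\Phi_1^\top/\sqrt n$.

Set $R=3\lceil\ell\rceil+5$. Draw standard Gaussian matrices $W_1,\dots,W_R$ with average $\bar W$, and form the copies $Y+\sqrt R(W_i-\bar W)$. Given $X$, these are independent, with mean $XB$ and noise variance $R$. Each use of $Y$ below takes the next copy. Different starts use the same sequence of copies. The vectors $p,p',p'',w$ are always normalized to unit length.

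For each row of $\Phi_2$, start with $w$ proportional to that row and $d=1$, and repeat:

- **Variant step.** Compute $y=Yw$. Form $p'\propto H\,\mathrm{top}_{\min(d,k_1)}(H^\top y)$ and $p''\propto y$. Let $p$ be the candidate with the larger score $p^\top Yw$. If $d=k_{\max}$, stop.
- **Trait step.** Replace $d$ by $\min(2d,k_{\max})$ and set $w\propto\Phi_2^\top\mathrm{top}_d(\Phi_2Y^\top p)$.

Among the final pairs from all starts, select the pair $(p,w)$ maximizing $p^\top Yw$. Return the positions of the $k_1$ largest absolute entries of $\Sigma^{-1}X^\top Yw$ and of the $k_2$ largest absolute entries of $Y^\top p$.

The number of arithmetic operations is polynomial in $n$ and $N$. The algorithm does not need $\mu$ or the profiles. The iteration is of the truncated power type [16, 17], with a sparsity level that doubles in each round.

## 4 Asymptotic Properties

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. In model (1), suppose that*

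$$n\ge k_1(\Delta\log N)^C\qquad\text{and}\qquad n\mu^2\,\Theta\ge(\Delta\log N)^C .$$

*Then, for all connected $S$ and $T$, the algorithm returns $(S,T)$ with probability at least $1-1/N$. If exhaustive search is allowed, the same conclusion holds with $k_{\min}$ in place of $\Theta$.*

**Theorem 4.2.** *Fix $\varepsilon>0$. In model (1), let $N\to\infty$ with $\Delta=N^{o(1)}$, and suppose that $n\mu^2\Theta\le N^{-\varepsilon}$. The following hold for all large $N$.*

*(i) If $n\mu^2k_{\min}\le N^{-\varepsilon/2}$, then for every procedure there is a connected pair $(S,T)$ that it fails to recover with probability at least $1/3$.*

*(ii) Otherwise there are independent random connected sets $S,T$, of sizes $k_1,k_2$, such that*

$$\mathbb E\|f(X,Y)-B\|^2\ge(1-N^{-\varepsilon/10})\,\mu^2k_1k_2$$

*for every $f$ that is a polynomial in $Y$ of degree at most $N^{\varepsilon/20}$. Its coefficients may depend arbitrarily on $X$ and on the graphs.*

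The zero estimator has error $\mu^2k_1k_2$, so (ii) rules out even weak recovery by such polynomials. This is an unconditional statement about polynomials. As in [5, 6], it is evidence, and not a proof, that all efficient algorithms fail. We do not claim that our algorithm is itself a low-degree polynomial.

Up to $N^{o(1)}$, the statistical threshold for exact recovery is therefore $n\mu^2=1/k_{\min}$ on every pair of graphs. In this model the benefit of the graphs is computational, and the remaining gap is $k_{\min}/\Theta$.

Both theorems rest on the following result about one graph. Part (a) finds every connected set to the extent $\kappa(d)$, and part (b) hides one to the same extent. From now on, $A$ denotes a factor

$$A=\Delta^C\exp\big(C\sqrt{\log N}\,\log\log N\big),$$

where the absolute constant $C$ may increase from one use to the next.

**Theorem 4.3.** *Let $G$ be connected, with at most $N$ vertices and degrees at most $\Delta$. Let $\kappa$ be its profile at size $k$.*

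*(a) Always $\|\Phi\|_{\rm op}\le1$. For each connected $k$-set $S$, with probability at least $1-N^{-2}$,*

$$\|\Phi1_S\|_{(d)}^2\ge\frac{\kappa(d)}{C\Delta\log^7N}\qquad\text{for all }d\le N.$$

*(b) For each $d\le N$ there is a law on connected $k$-sets whose independent samples $S,S'$ satisfy*

$$\mathbb E\exp\Big(\frac{d\,|S\cap S'|}{A\,\kappa(d)}\Big)\le e^{2d}.$$

Part (b) is in the spirit of the unpredictable paths of Benjamini, Pemantle and Peres [18], which were used for statistical lower bounds in [12].

## 5 Examples

Many graphs give no polynomial improvement.

**Corollary 5.1.** *If the whole vertex set $V$ has $r(V)=N^{o(1)}$, then $\kappa(d)$ is within a factor $N^{o(1)}$ of*

$$\kappa^\circ(d)=\min\{k,\ k^2/|V|+d\}.$$

*Theorem 4.1 holds with $\kappa^\circ$ in place of $\kappa$ for a dictionary that ignores the edges.*

The corollary covers bounded-degree graphs of polylogarithmic diameter, including expanders. It also covers square grids, whose resistance diameter is logarithmic.

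For two such graphs with $J=K$, $k_1=k_2=k$ and $n\ge k^2$, we get $\Theta=N^{o(1)}\max(1,k^2/J)$. This is the threshold of the unstructured problem. When $J\ll k^2\ll J^2$, the bottleneck is at the intermediate scale $d\approx k^2/J$.

When resistance grows polynomially with volume, there is a transition at exponent $1/3$.

**Corollary 5.2.** *Let $k_1=k_2=k$ and $0<\omega\le1$. Suppose that $r(U)\ge c|U|^\omega$ for every connected set of either graph. Then*

$$\Theta\ge c'\min\{k,\ k^{4\omega/(1+\omega)}\},$$

*with $c'>0$ depending only on $c$. This is the order of $\Theta$ if, in addition, $n\ge k^2$ and each graph has a connected set with $|U|\ge k^{2/(1+\omega)}$ and $r(U)=O(k^{2\omega/(1+\omega)})$.*

For $\omega\ge1/3$, the algorithm is therefore statistically optimal up to powers of $\Delta\log N$, under the sample size condition of Theorem 4.1.

A tree that is a subgraph of $\mathbb Z^m$ satisfies $|U|\le(2r(U))^m$, so we may take $\omega=1/m$. One example is the *comb* on a cube $\{0,\dots,L\}^m$ with at least $k^2$ vertices. It joins each nonzero vertex to the vertex obtained by decreasing its last nonzero coordinate by one. Its corner cubes satisfy the additional hypothesis. For two combs of fixed dimension $m$ and $n\ge k^2$,

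$$\Theta\asymp k\quad(m\le3),\qquad\qquad\Theta\asymp k^{4/(m+1)}\quad(m\ge4).$$

## 6 Conclusions

For one subnetwork-to-subnetwork association on two bounded-degree graphs, formula (3) gives both a polynomial-time guarantee and a low-degree barrier, up to a factor $N^{o(1)}$. A network helps only if its large connected regions have high resistance.

The results do not cover overlapping blocks, effects of mixed sign, hubs of polynomial degree, or graphs estimated from the same data. They also do not decide when the two-graph Lasso of [1] attains the threshold.

## Appendix: proofs

The proofs of Theorems 4.1 and 4.2 use Theorem 4.3, which is proved independently afterwards.

### Proof of Theorem 4.1

Put $u=X1_S$, $\alpha=\Phi_11_S$ and $\beta=\Phi_21_T$. Let $P=(\Delta\log N)^{C_0}\ge128$, with $C_0$ a large absolute constant. We may assume $n\ge P^4k_1$ and $n\mu^2\Theta\ge P^{12}$. Outside an event of probability $1/N$, all of the following hold.

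- **Dictionaries.** For all $d\le N$, $\|\alpha\|_{(d)}^2\ge\kappa_1(d)/P$ and $\|\beta\|_{(d)}^2\ge\kappa_2(d)/P$.
- **Design.** We have $nk_1/P\le\|u\|^2\le Pnk_1$ and $\|H^\top u/\sqrt n-\alpha\|_\infty^2\le Pk_1/n$. Every $k_1$-sparse $x$ has $\|Hx\|^2\le P\|x\|^2$. The same bounds hold with $\Phi_1$ replaced by the identity.
- **Noise.** Let $E'$ be the noise of a fresh copy. Each of the $N^{O(1)}$ forms $x^\top E'x'$ used below has absolute value at most $\sqrt P\|x\|\|x'\|$. Also $\|E'w\|^2\le Pn$.

The first item is Theorem 4.3(a). For the second, $\mathbb E[H^\top u/\sqrt n\mid\Phi_1]=\alpha$, and the rows of $\sqrt nH$ have covariance at most $\Delta I$. Bernstein's inequality, the norm bound for Gaussian matrices and a union bound over supports then apply. The third item holds because $x,x',w$ are independent of the fresh copy.

We use one fact about truncation. Suppose $y=bx+e$ with $b>0$ and $\sqrt d\,\|e\|_\infty\le b\|x\|_{(d)}/4$. Let $\hat x$ be $\mathrm{top}_d(y)$ normalized. Then

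$$\langle\hat x,x\rangle\ge\|x\|_{(d)}/2, \tag{4}$$

because $b\langle\hat x,x\rangle\ge\|y\|_{(d)}-\sqrt d\|e\|_\infty\ge b\|x\|_{(d)}-2\sqrt d\|e\|_\infty$.

Follow the start given by the largest entry of $\beta$. We show that in each round

$$c:=\langle w,1_T\rangle\ge\tfrac12\|\beta\|_{(d)},\qquad\langle p,u\rangle\ge\sqrt{n\tilde\kappa_1(d)/P^3}. \tag{5}$$

The first inequality holds at $d=1$, since rows of $\Phi_2$ have norm at most one. Assume it at $d$. Then $c^2\ge\kappa_2(d)/P^2$, so

$$n\mu^2c^2\tilde\kappa_1(d)\ge P^{10}d. \tag{6}$$

*Variant step when $\kappa_1(d)\ge\tilde\kappa_1(d)/2$.* Put $d'=\min(d,k_1)$, so that $\kappa_1(d')=\kappa_1(d)\ge d'$. We have

$$H^\top y/\sqrt n=\mu c\alpha+e,\qquad\|e\|_\infty\le\mu c\sqrt{Pk_1/n}+P/\sqrt n .$$

Since $n\ge P^4k_1$, we have $\sqrt{d'Pk_1/n}\le\|\alpha\|_{(d')}/P$. Together with (6), this lets us apply (4). The normalized truncation $\hat\alpha$ then satisfies $\langle H\hat\alpha,u\rangle\ge\sqrt n\|\alpha\|_{(d')}/4$. Hence $\langle p',u\rangle\ge\sqrt{n\tilde\kappa_1(d)/(32P^2)}$.

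*Variant step otherwise.* Now $\tilde\kappa_1(d)\le2k_1\min(1,\sqrt{d/n})$, and (6) gives $\mu^2c^2\|u\|^2\ge P^9\sqrt{dn}/2$. Thus $\langle y,u\rangle\ge\mu c\|u\|^2/2$, while $\|y\|\le\mu c\|u\|+\sqrt{Pn}$. So $\langle p'',u\rangle$ is positive and

$$\langle p'',u\rangle^2\ge\frac{\|u\|^2}{16}\min\Big\{1,\frac{\mu^2c^2\|u\|^2}{Pn}\Big\}\ge\frac{n\tilde\kappa_1(d)}{32P}.$$

In both cases, (6) shows that the better candidate has mean score at least $4\sqrt P$. The chosen candidate therefore has at least half of its correlation with $u$. This proves the second inequality in (5).

*Trait step.* The vector $\Phi_2Y^\top p$ equals $\mu\langle p,u\rangle\beta$ up to entrywise error $\sqrt P$. Also $\mu^2\langle p,u\rangle^2\|\beta\|_{(d)}^2\ge P^8d$. So (4) applies at the new sparsity level, which is at most $2d$. Since $\|\Phi_2\|_{\rm op}\le1$, the first inequality in (5) holds in the next round.

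*Output.* Recall that $n\mu^2k_{\min}\ge P^{12}/2$. At $d=k_{\max}$, our start has $\langle p,u\rangle\langle w,1_T\rangle\ge\sqrt{nk_1k_2/P^5}$. The selected pair has at least half of this product. By Cauchy–Schwarz, it satisfies

$$\langle p,u\rangle^2\ge nk_1/P^6,\qquad c^2=\langle w,1_T\rangle^2\ge k_2/P^7 .$$

Now $Y^\top p$ equals $\mu\langle p,u\rangle1_T$ up to entrywise error $\sqrt P$. Likewise $\Sigma^{-1}X^\top Yw/n$ equals $\mu c1_S$ up to entrywise error $\mu|c|\sqrt{Pk_1/n}+P/\sqrt n$. Each error is less than half the corresponding height, so the output is $(S,T)$.

For exhaustive search, select among all normalized pairs $(X1_{S'},1_{T'})$ with $|S'|=k_1$ and $|T'|=k_2$. There are at most $N^{2k_{\max}}$ pairs, so with the required probability every score has noise at most $\sqrt{Pk_{\max}}$. The true pair has mean score at least $\mu\sqrt{nk_1k_2/P}$. If $n\mu^2k_{\min}\ge P^{12}$, the selected pair has at least half this mean score, and the preceding paragraph applies. ∎

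### Proof of Theorem 4.2

For a finitely supported random vector $u$, let $y_t=\sqrt t\,u+\zeta$ with $\zeta$ standard Gaussian. Let $\Psi_t(u)$ be the Kullback–Leibler divergence of the law of $y_t$ from that of $\zeta$. Put $F_t(u)=\mathbb E\|\mathbb E[u\mid y_t]\|^2$, which is nondecreasing in $t$. We use the standard relations

$$\Psi_t=\frac12\int_0^tF_s\,ds,\qquad\Psi_t\le\log\mathbb Ee^{t\langle u,u'\rangle}, \tag{7}$$

where $u'$ is an independent copy. The first is the I-MMSE identity [21]. The second bounds the divergence by the logarithm of the second moment of the likelihood ratio.

The next lemma turns a bound on $\Psi$ into a bound on polynomials. Splitting a law into concentrated pieces follows an idea of Austin [19]. The link between concave envelopes and maximal correlation appears in [20]. Cumulants were introduced into low-degree estimation in [5], and conditional cumulants are used in [7].

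**Lemma A.1.** *Let $u_1,u_2$ be independent and finitely supported. Let $Y=\sqrt\lambda\,u_1u_2^\top+W$, with $W$ an independent standard Gaussian matrix. Put $M=D+2$, and suppose $s_1,s_2>0$, $Q\ge36M^2$ and $900\lambda MQ\le s_1s_2$. On an extension of the probability space there is an event $\mathcal B$ with*

$$\mathbb P(\mathcal B)\le4\big(\Psi_{s_1}(u_1)+\Psi_{s_2}(u_2)\big)/Q$$

*such that every matrix-valued polynomial $f$ of degree at most $D$ satisfies*

$$\mathbb E\big[1_{\mathcal B^c}\langle u_1u_2^\top,f(Y)\rangle\big]\le\frac{5Q}{\sqrt{s_1s_2}}\,\|f(Y)\|_{L^2}.$$

*Proof. Step 1: decomposition.* Consider one factor, drop its index, and put $t=s/5$. Choose a finite random label $L$, generated from $u$, to maximize

$$I(L;y_t)-\tfrac12I(L;u).$$

Up to an additive constant, this is the average of $\Psi_t+\frac12(\text{entropy})$ over the conditional laws of $u$. That function is continuous on a simplex, so the maximum is attained by Carathéodory's theorem.

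Let $\Gamma=F_t(u\mid L)$, computed under the conditional law. The maximum is nonnegative, so

$$I(L;u)\le2I(L;y_t)\le2\,\mathbb E\Psi_t(u\mid L)\le t\,\mathbb E\Gamma .$$

On the other hand, (7) and data processing give

$$2t\,\mathbb E\Gamma\le\mathbb E\Psi_s(u\mid L)=\Psi_s(u)+I(L;y_s)\le\Psi_s(u)+I(L;u).$$

Hence $t\,\mathbb E\Gamma\le\Psi_s(u)$.

Choose the two labels independently. Put $r_i^2=Q/t_i$, and let $\mathcal B$ be the event that $\Gamma_i>r_i^2/4$ for some $i$. Markov's inequality gives the stated probability. For the rest of the proof, condition on labels outside $\mathcal B$. The factors remain independent.

*Step 2: a Poincaré inequality.* Let $\nu$ be the conditional law of one factor, and put $\xi=u+\zeta/\sqrt t$. For a centered function $\varphi$, splitting $\nu$ equally into $(1\pm h\varphi)\nu$ cannot improve the label. Expanding to order $h^2$ gives

$$\mathbb E\big(\mathbb E[\varphi(u)\mid\xi]\big)^2\le\tfrac12\mathbb E\varphi(u)^2 .$$

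The adjoint operator has the same norm, so $\operatorname{Var}\mathbb E[g(\xi)\mid u]\le\frac12\operatorname{Var}g(\xi)$. The Gaussian Poincaré inequality now yields

$$\operatorname{Var}g(\xi)\le2\,\mathbb E\operatorname{Var}(g(\xi)\mid u)\le\frac2t\,\mathbb E\|\nabla g(\xi)\|^2. \tag{8}$$

*Step 3: cumulants.* Let $\mathsf c_l$ be the $l$-th cumulant tensor of $u$. For a symmetric $l$-tensor $V$, define

$$g_V(x)=\Big\langle V,\ \nabla_z^l\,\frac{e^{\langle z,x\rangle}}{\mathbb Ee^{\langle z,\xi\rangle}}\Big|_{z=0}\Big\rangle .$$

For $l\ge1$ we have $\mathbb Eg_V(\xi)=0$ and $\partial_bg_V=l\,g_{V[b,\cdot]}$. Iterating (8) gives $\mathbb Eg_V(\xi)^2\le(2/t)^l\,l!^2\|V\|^2$.

The Gaussian part of $\xi$ cancels in the generating function, so $\mathbb E[u_ag_V(\xi)]=\langle\mathsf c_{l+1}[a,\cdot],V\rangle$. Replace $u_a$ by $\mathbb E[u_a\mid\xi]$, take $V=\mathsf c_{l+1}[a,\cdot]$, and apply Cauchy–Schwarz. Summing squares over $a$ gives

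$$\|\mathsf c_{l+1}\|\le\sqrt\Gamma\;l!\,(2/t)^{l/2},\qquad l\ge0. \tag{9}$$

*Step 4: induction.* We claim that every tensor-valued polynomial $f$ with $p+q+\deg f\le M$ satisfies

$$\mathbb E\langle u_1^{\otimes p}\otimes u_2^{\otimes q},f(Y)\rangle\le r_1^pr_2^q\|f\|_{L^2}. \tag{10}$$

We induct on $p+q+\deg f$. The case $p=q=0$ is immediate, so by symmetry assume $p\ge1$. For every polynomial $g$,

$$\mathbb E[u_{1,a}\,g(u_1)]=\sum_{l\ge0}\frac1{l!}\big\langle\mathsf c_{l+1}[a,\cdot],\,\mathbb E\nabla^lg(u_1)\big\rangle .$$

This follows by comparing Taylor coefficients in $z$ for $g=e^{\langle z,\cdot\rangle}$. Apply it to the first factor in (10), with $u_2$ and $W$ fixed.

Each derivative $\partial/\partial u_{1,b}$ acts in one of two ways. It either removes one of at most $M$ remaining factors $u_1$, or replaces $f$ by $\sqrt\lambda\sum_ju_{2,j}\partial_{bj}f$. A term with $i$ derivatives of the first kind and $l-i$ of the second has the form

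$$\frac{\lambda^{(l-i)/2}}{l!}\,\mathbb E\big\langle u_1^{\otimes(p-1-i)}\otimes u_2^{\otimes(q+l-i)},h(Y)\big\rangle .$$

Here $h$ is a contraction of $\nabla^{l-i}f$ against all indices of $\mathsf c_{l+1}$. Its degree is at most $\deg f-(l-i)$, so the induction hypothesis applies. The Hermite expansion, conditionally on $u_1,u_2$, gives

$$\|h\|_{L^2}\le\|\mathsf c_{l+1}\|\,M^{(l-i)/2}\|f\|_{L^2}.$$

Summing the terms and using (9), the left side of (10) is at most

$$r_1^{p-1}r_2^q\|f\|_{L^2}\sqrt{\Gamma_1}\sum_{l\ge0}\Big[\sqrt{\frac2{t_1}}\Big(\frac M{r_1}+\sqrt{\lambda M}\,r_2\Big)\Big]^l .$$

The bracket equals $\sqrt2\big(M/\sqrt Q+\sqrt{\lambda MQ/(t_1t_2)}\big)$, which is at most $\sqrt2/3<1/2$. Since $2\sqrt{\Gamma_1}\le r_1$, this proves (10). Take $p=q=1$ and average over the labels. ∎

*Proof of (i).* Take a connected set of size $k_i+1$ in $G_i$, and delete either of two leaves of a spanning tree. This gives two connected $k_i$-sets that differ by one exchange. Exchanging in $S$ costs divergence at most $\Delta n\mu^2k_2$. Exchanging in $T$ costs at most $\Delta n\mu^2k_1$. One of these tends to zero, and Pinsker's inequality finishes the proof.

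*Proof of (ii).* Let $d$ attain the minimum in (3). The hypotheses give $\Theta\le N^{-\varepsilon/2}k_{\min}$, and hence

$$d\,\Theta\le N^{-\varepsilon/2}k_1k_2. \tag{11}$$

Draw $S$ and $T$ from Theorem 4.3(b) at this $d$. Given $X$, put

$$u_1=\begin{pmatrix}X1_S/\sqrt n\\1_S\end{pmatrix},\quad u_2=1_T,\quad\lambda=n\mu^2,\quad s_1=\frac d{A\tilde\kappa_1(d)},\quad s_2=\frac d{A\kappa_2(d)} .$$

The first $n$ rows of $\sqrt\lambda u_1u_2^\top+W$ have the law of the data. Enlarge $A$ by a sufficiently large fixed power of $\Delta$. By (7), $\Psi_{s_2}(u_2)\le2d$. We claim that $\mathbb E_X\Psi_{s_1}(u_1)\le3d$.

If $d\ge n$, then $\tilde\kappa_1(d)\ge k_1$, and $\mathbb E_X\Psi_{s_1}\le s_1(\Delta+1)k_1/2\le d$.

If $d<n$, then $s_1\Delta k_1/n\le(\Delta/A)\sqrt{d/n}$. Centered jointly Gaussian $g,g'$ with variances at most $\sigma^2$ satisfy $\log\mathbb Ee^{tgg'}\le t\,\mathbb Egg'+Ct^2\sigma^4$ for $0\le t\sigma^2\le1/4$. Applying this to each row of $X$ gives

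$$\mathbb E_Xe^{s_1\langle u_1,u_1'\rangle}\le\exp\big(d+s_11_S^\top(\Sigma+I)1_{S'}\big).$$

With $m_j=\mathbb E1_S^{\otimes j}$, we have

$$\mathbb E\big(1_S^\top(\Sigma+I)1_{S'}\big)^j=\langle m_j,(\Sigma+I)^{\otimes j}m_j\rangle\le(\Delta+1)^j\,\mathbb E|S\cap S'|^j .$$

The claim follows from Theorem 4.3(b), (7) and Jensen's inequality.

Take $D=\lfloor N^{\varepsilon/20}\rfloor$ and $Q=dN^{\varepsilon/8}$. Since $s_1s_2=d/(A^2\Theta)$ and $A=N^{o(1)}$, Lemma A.1 applies for large $N$.

We may assume $f\in L^2$. Pad it with $n$ zero rows on top and apply the lemma for each $X$. On $\mathcal B$, use $\|1_S1_T^\top\|^2=k_1k_2$. Averaging over $X$ by Cauchy–Schwarz gives

$$\big(\mathbb E\langle1_S1_T^\top,f\rangle\big)^2\le2\Big(\frac{25Q^2}{s_1s_2}+\frac{20d}{Q}k_1k_2\Big)\|f\|_{L^2}^2 .$$

By (11), the factor on the right is at most $(50A^2N^{-\varepsilon/4}+40N^{-\varepsilon/8})k_1k_2\le N^{-\varepsilon/10}k_1k_2$. Expanding $\mathbb E\|f-B\|^2$ and minimizing over $\|f\|_{L^2}$ proves (ii). ∎

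### Proof of Theorem 4.3(a)

*The norm.* Consider one run, with edge vectors $w_i$. A capture at least halves the size of a vertex's cluster, so each vertex is captured at most $\ell$ times. Each edge thus lies in the support of at most $2\ell$ of the $w_i$. The voltage has energy less than $1/\rho$, so $\|w_i\|^2\le4/\rho$. Therefore

$$\Big\|\sum_ic_i\,\Xi w_i\Big\|^2\le2\Delta\cdot2\ell\cdot\frac4\rho\sum_ic_i^2 .$$

So the cut atoms of one run form a matrix of operator norm at most one. The other families are orthonormal. Hence $\|\Phi\|_{\rm op}\le1$.

*The coefficients.* Fix $S$ and $d$. If $\kappa(d)<4d$, the standard basis has $d$ or fewer coefficients with squared sum $\min(d,k)\ge\kappa(d)/4$. Otherwise choose a scale with

$$\kappa(d)/(8d)<\rho\le\kappa(d)/(4d),$$

and consider one run at that scale.

Fix a spanning tree of $S$. At step $i$, let $n_i$ be the number of tree edges cut, and let $z_i$ be the sum of $w_i$ over the tree edges. Put

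$$\eta=\frac1{2\gamma(\ell+3)},\qquad v=\eta d,$$

and call the step *heavy* if $z_i\ge\eta$.

Condition on the past before step $i$. Let $\nu(t)$ be the number of tree edges that level $t$ would cut, and put $V(t)=\int_t^1\nu$. Then $V(\theta)\le z_i$. The derivative of $\min(V,v)$ is $-\nu1_{\{V\le v\}}$ almost everywhere. The density $\pi$ of $\theta$ satisfies $\pi'=\gamma\pi$ and $\pi(0)=\gamma/N$. Integration by parts gives

$$\mathbb E\big[n_i1_{\{z_i\le v\}}\big]\le\gamma\,\mathbb E\min(z_i,v)+\gamma v/N. \tag{12}$$

Let $\tau$ be the first step by which either $d$ tree edges have been cut or the heavy $z_i$ sum to more than $v$. If neither happens, let $\tau$ be the last step.

Just before step $\tau$, the tree has at most $d$ pieces. Every earlier step with $z_i>0$ captured at least one of these pieces entirely. There are thus at most $d\ell$ such steps, and

$$\sum_{i\le\tau}\min(z_i,v)\le\eta d\ell+v+v .$$

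The three terms bound the earlier light steps, the earlier heavy steps, and step $\tau$. Summing (12) yields

$$\mathbb E\sum_{i\le\tau}n_i1_{\{z_i\le v\}}\le\gamma v(\ell+3)=d/2 .$$

With probability at least $1/2$, this random sum is less than $d$. On that event there are two cases.

*The heavy $z_i$ of the whole run sum to more than $v$.* Then $\|z\|_{(d)}^2\ge\eta^2d$. This is clear if there are at least $d$ heavy steps, and otherwise follows from $z_i^2\ge\eta z_i$. Since $\langle\Xi w_i,1_S\rangle\ge z_i$, the $d$ largest cut coefficients have squared sum at least

$$\frac{\eta^2d\rho}{16\Delta\ell}\ge\frac{\kappa(d)}{C\Delta\log^5N}.$$

*They sum to at most $v$.* Then every $z_i\le v$, so fewer than $d$ tree edges are cut by step $\tau$. Hence $\tau$ is the last step, and $S$ meets at most $d$ final clusters $U_c$. Their union $U$ is connected, and $r(U_c)\le2\rho$. By (2), $\kappa(d)\le k^2/|U|+\kappa(d)/2$. Cauchy–Schwarz gives

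$$\sum_c\frac{|S\cap U_c|^2}{|U_c|}\ge\frac{k^2}{|U|}\ge\frac{\kappa(d)}2 ,$$

so the cluster atoms suffice. This also covers a run with no steps.

All runs at the chosen scale fail with probability at most $N^{-3}$. Take a union bound over $d$ and divide by the $O(\log^2N)$ families. ∎

### Proof of Theorem 4.3(b)

In a connected graph, let $f_{xy}$ be the vector of absolute edge currents in the unit electrical flow from $x$ to $y$. Then $\|f_{xy}\|^2$ is the effective resistance. Let $\Pi$ be the symmetric matrix whose column at the edge $xy$ is $f_{xy}$. We use the following published result.

**Localization theorem** (Schild, Rao and Srivastava [22]). *For a connected graph with at most $N$ vertices, $\|\Pi\|_{\rm op}\le\Lambda:=C\log^2N$.*

We take $\Lambda\ge1$. By linearity of electrical flows, every path $\mathcal P$ from $x$ to $y$ satisfies

$$f_{xy}\le\Pi1_{\mathcal P}\quad\text{entrywise}. \tag{13}$$

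**Lemma A.2.** *Suppose all effective resistances are at most $a$. Any $q$ vertices can be joined by an abstract spanning tree whose pairs satisfy*

$$\Big\|\sum f_{xy}\Big\|\le9\Lambda\sqrt{aq}.$$

*If $q$ is even, they also have a perfect matching satisfying this bound.*

*Proof.* We first show that, for any edge lengths $w\ge0$, some two of any $j\ge2$ vertices are within distance $2\|w\|\sqrt{a/j}$.

Let $2\delta>0$ be their minimum distance, and put $\varphi_x=(\delta-\mathrm{dist}_w(x,\cdot))_+$. Each $\varphi_x$ has energy at least $\delta^2/a$, by Dirichlet's principle. The supports are disjoint, and on each edge $e$ the absolute increments of these functions sum to at most $w(e)$. Hence $j\delta^2/a\le\|w\|^2$, as required.

Now choose pairs greedily. Let $F$ be the sum of the flows chosen so far, and suppose $j$ vertices remain. Taking $w=\Pi F$ and using (13), we find a pair with $\langle F,f_{xy}\rangle\le2\Lambda\|F\|\sqrt{a/j}$. Remove one of its vertices to build a tree, or both to build a matching.

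The norm of $F$ only increases, so the final sum satisfies

$$\|F\|^2\le\sum_{j\le q}\big(4\Lambda\|F\|\sqrt{a/j}+a\big)\le8\Lambda\|F\|\sqrt{aq}+aq .$$

This implies the bound. ∎

The next lemma controls overlaps in a branching system. Losing a factor $1+1/L$ per generation in an exponential moment is a device from recursive randomized rounding; see [23].

**Lemma A.3.** *Consider particles carrying nonnegative weight vectors. In each of $L\ge1$ generations, every particle is independently replaced by a random list of children. Assume that:*

- *the total weight $z$ of a particle's children has mean at most that particle's weight, entrywise;*
- *$z$ always belongs to a fixed finite set $\mathcal Z$ of vectors with $\|z\|^2\le a$;*
- *the initial particles are deterministic, and their total weight $m$ has $\|m\|^2\le\kappa$.*

*Let $Z_l$ be the total weight in generation $l$. There is an event $\mathcal G$ of probability at least $4/5$ such that two independent copies satisfy*

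$$\mathbb E\big[1_{\mathcal G}1_{\mathcal G'}e^{s\langle Z_L,Z_L'\rangle}\big]\le e^{120sL\kappa}\qquad\text{for }0\le s\le\frac1{9L^2a\log(10|\mathcal Z|)} .$$

*Proof.* For $x\le1/L$ we have $e^x\le1+(1+1/L)x_+$. Suppose that $w\ge0$, $\tilde w\le w$, $t\ge0$, and $t\langle\tilde w,z\rangle\le1/L$ for all $z\in\mathcal Z$. Independence then gives

$$\mathbb E\big[e^{t\langle\tilde w,Z_l\rangle}\mid\text{past}\big]\le e^{t(1+1/L)\langle w,Z_{l-1}\rangle}. \tag{14}$$

Iterate (14) with $\tilde w=w\in\mathcal Z$, starting from $t=1/(3La)$. Since $(1+1/L)^L\le3$, we get $\mathbb Ee^{t\langle w,Z_L-3m\rangle}\le1$. So with probability at least $9/10$,

$$\langle z,Z_L-3m\rangle\le3La\log(10|\mathcal Z|)\qquad\text{for all }z\in\mathcal Z .$$

Also $\langle m,Z_l\rangle$ is a nonnegative supermartingale. With probability at least $9/10$, it never exceeds $10\kappa$. Let $\mathcal G$ be the intersection of these two events.

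Fix an outcome of the first copy in $\mathcal G$. Apply (14) to the second copy with $w=Z_L$, $\tilde w=Z_L-3m$ and $t_l=s(1+1/L)^{L-l}\le3s$. Let $\mathcal A_l$ be the event that $\langle m,Z_j'\rangle\le10\kappa$ for all $j\le l$. Then

$$\mathbb E\big[1_{\mathcal A_l}e^{t_l\langle w,Z_l'\rangle}\big]\le e^{90s\kappa}\,\mathbb E\big[1_{\mathcal A_{l-1}}e^{t_{l-1}\langle w,Z_{l-1}'\rangle}\big].$$

At $l=0$, the expectation is $e^{t_0\langle w,m\rangle}\le e^{30s\kappa}$. ∎

We now construct the law. Write $\kappa=\kappa(d)$. If $\kappa\ge k/(128\Delta^2)$, any fixed connected $k$-set works. Otherwise take $U$ and its parts $U_c$ attaining (2), and put $a=\lceil\kappa/d\rceil$. Then

$$r(U_c)\le a,\qquad da\le2\kappa,\qquad k^2\le da|U|,\qquad|U|\ge64\Delta^2da .$$

All flows below are computed inside a single induced part. The construction selects a random family of small connected sets and joins them by paths that are resampled at every scale.

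*Step 1: random paths.* In each part, put

$$\Omega=2(I+\Pi),\qquad h=\sum_{i\ge0}\Big(\frac{\Pi}{2\Lambda}\Big)^i\mathbf 1 .$$

Then $h\ge\mathbf 1$, $\Pi h\le2\Lambda h$ and $\|h\|\le2N$. With edge lengths $h$, all distances are at most $2N^2$. By (13),

$$\langle h,f_{xy}\rangle\le2\Lambda\,\mathrm{dist}_h(x,y).$$

Put $L_0=\lceil\sqrt{\log N}\rceil$ and $b=(3N^2)^{1/L_0}$.

An *edge particle* $e$ has weight $\Xi1_e$ and reproduces itself. A *link* $(x,y,l)$, where $1\le l\le L_0$ and $\mathrm{dist}_h(x,y)<b^l$, has weight $\Xi\Omega^lf_{xy}$. It reproduces as follows.

The electrical flow is acyclic, so there is a random simple path from $x$ to $y$ with edge probabilities $f_{xy}$. Condition it on having length at most $4\Lambda b^l$. By Markov's inequality, the conditioned path satisfies $\mathbb E1_{\mathcal P}\le2f_{xy}$.

Lay its edges consecutively on the positive real line, as intervals closed on the right. Each edge containing a multiple of $b^{l-1}$ becomes an edge particle. Each remaining maximal stretch has length less than $b^{l-1}$, and becomes a link of index $l-1$ between its endpoints. When $l=1$ there are no such stretches, because $h\ge\mathbf 1$.

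By (13), the children have total weight at most $\Xi\Omega^{l-1}(I+\Pi)1_{\mathcal P}$. Its mean is at most the weight of the parent. There are at most $8\Lambda b+1$ children, so their total weight has squared norm at most

$$(8\Lambda b+1)^2\cdot2\Delta\,(2+2\Lambda)^{2L_0}\,a\le Aa .$$

After $L_0$ generations, a link $(x,y,L_0)$ has become a walk from $x$ to $y$.

*Step 2: small connected sets.* Each $U_c$ contains at least $|U_c|/(\Delta a)-1$ disjoint connected sets of size $a$, which we call *blobs*. To find them, repeatedly remove a lowest subtree with at least $a$ vertices from a rooted spanning tree. Such a subtree has at most $\Delta a$ vertices and contains a blob.

Let $j\ge0$ be maximal with $4^j\le|U|/(64\Delta^2da)$, and put $t=32\Delta d$. The number of complete groups of $4^j$ blobs, counted part by part, is at least $64\Delta d-2d\ge t$. Keep $t4^j$ blobs, with a multiple of $4^j$ in each part. By maximality of $j$,

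$$t\,2^ja\ge2\sqrt{da|U|}\ge2k. \tag{15}$$

*Step 3: a binary forest.* The blobs are the nodes of level $0$. Each is located at one of its vertices. Within each part, match the locations of level $l-1$ by Lemma A.2. Each matched pair gets a parent of level $l$, located at one of the two locations. The parent carries the link of index $L_0$ between them. After $2j$ rounds there are $t$ roots.

Let $q_l$ be the number of nodes of level $l$. For a node $\nu$, let $g_\nu$ be the weight of its link, or the indicator of its blob if it has level $0$. The parts are disjoint, so Lemma A.2 gives

$$\Big\|\sum_{\nu\text{ of level }l}g_\nu\Big\|^2\le Aaq_l. \tag{16}$$

Turn the nodes into particles. A blob reproduces itself. A node of positive even level produces its link and both children. A node of odd level produces its link and one uniformly chosen child. Give node $\nu$ of level $l$ the weight

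$$m_\nu=\sum_{i\le l}\pi_{l,i}\sum_{\nu'\text{ of level }i\text{ in the subtree of }\nu}g_{\nu'},$$

where $\pi_{l,i}\le\sqrt2\cdot2^{-(l-i)/2}$ is the probability that a given descendant of level $i$ is produced. This weight equals the mean total weight of the node's children.

Since $q_i=2^{l-i}q_l$, nonnegativity and (16) give, after enlarging $A$,

$$\sum_{\nu\text{ of level }l}\|m_\nu\|^2\le\Big\|\sum_{\nu\text{ of level }l}m_\nu\Big\|^2\le Aaq_l. \tag{17}$$

With this value of $A$, call $\nu$ *bad* if $\|m_\nu\|^2>20(2j+1)Aa$. Discard bad nodes whenever they would be produced. This preserves the inequality for mean weights. The children of a remaining node have total weight of squared norm at most $Aa$, after enlarging $A$ again.

By (17), at most a fraction $1/20$ of the blobs lie in the subtree of a bad node. Without discarding, the roots would produce exactly $t2^j$ blobs, each blob with the same probability. By Markov's inequality, at least half of these survive with probability at least $9/10$. By (15), the survivors then contain at least $k$ vertices.

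*Step 4: assembly.* Choose fewer than $d$ edges that join the parts into a tree. In each part, call the root locations and the endpoints of these edges *terminals*. Join them by the spanning tree of Lemma A.2, using links of index $L_0$. There are at most $t+2d$ terminals in all.

The initial particles are the joining edges, these links, and the roots that are not bad. By Lemma A.2 and (17), their total weight has squared norm at most $Aad$, and hence at most $A\kappa$.

After $L=2j+L_0$ generations, only edges and blobs remain. The support of $Z_L$ is connected, and $Z_L\ge1$ on it.

There are $N^{O(1)}$ types of particle, and each has $O(\Lambda b)$ children. So $\log|\mathcal Z|\le A$, and Lemma A.3 applies with $Aa$ and $A\kappa$ in place of $a$ and $\kappa$.

Condition on $\mathcal G$ and on the support having at least $k$ vertices. This event has probability at least $7/10$. Let $S$ be any connected $k$-subset of the support. Since $|S\cap S'|\le\langle Z_L,Z_L'\rangle$,

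$$\mathbb Ee^{s|S\cap S'|}\le(10/7)^2e^{sA\kappa}\qquad\text{for }0\le s\le1/(Aa).$$

The choice $s=d/(2A\kappa)$ is allowed because $da\le2\kappa$. It makes the right side at most $e^{2d}$. ∎

### Proof of Corollary 5.1

In (2) we have $|U|\le|V|$ and $r\ge1$, so $\kappa\ge\kappa^\circ$. Taking $U=V$ as a single part gives $\kappa\le r(V)\kappa^\circ$.

Take the dictionary consisting of the standard basis and $1_V/\sqrt{|V|}$, divided by $\sqrt2$. It has operator norm one, and $\|\Phi1_S\|_{(d)}^2\ge\kappa^\circ(d)/4$ for every $k$-set. The proof of Theorem 4.1 uses the graph only through these two properties and the bounds $\min(k,d)\le\kappa(d)\le k$. ∎

### Proof of Corollary 5.2

In (2), put $x=|U|/d$. Some part has at least $x$ vertices, so the bracket is at least

$$d\big[(k/d)^2/x+cx^\omega\big]\ge\min(1,c)\,d\,(k/d)^{2\omega/(1+\omega)} .$$

For $d\le k$ the right side is at most $k$, so it also bounds $\kappa(d)$ from below. Hence

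$$\Theta\ge\min(1,c)^2\min_{1\le d\le k}d\,(k/d)^{4\omega/(1+\omega)} .$$

The last expression is monotone in $d$, so its minimum is at $d=1$ or $d=k$. This proves the lower bound.

Under the additional hypotheses, $\tilde\kappa_1(1)$ and $\kappa_2(1)$ are both $O(k^{2\omega/(1+\omega)})$. Together with $\Theta\le2k$, this gives the matching upper bound. ∎
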